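\documentclass[runningheads,a4paper]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{col}{Corollary}
\newcommand{\V}{\mathbb{V}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}

\mainmatter

\title{On pairwise Markov random fields that mix rapidly on some expanders at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rapid mixing on expanders at every temperature}
\institute{}

\maketitle

\begin{abstract}
Avrachenkov, Iskhakov and Mironov conjectured that for every interaction matrix there is a graph on which the Glauber dynamics mixes fast at all temperatures. We ask how well connected such graphs can be. Call a symmetric matrix split if the attribute values can be divided into two classes so that every connected graph has a configuration of minimum energy within each class and none that uses both. For every matrix that is not split, we construct bounded-degree expanders on which the mixing time is $O(n\log(n/\varepsilon))$ at every fixed temperature. The graphs depend on the matrix but not on the temperature. For a split matrix with rational entries, we show that every family of bounded-degree expanders has exponential mixing time at all sufficiently low temperatures. For rational matrices this is a complete dichotomy. Finally, we characterize by bond percolation the families of graphs on which the bound $O(n\log(n/\varepsilon))$ holds for all matrices and temperatures. Their expansion must tend to zero, but it can do so arbitrarily slowly.
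\end{abstract}

\section{Introduction}

A pairwise Markov random field assigns an attribute to each vertex of a graph, with an energy that is a sum of interactions along the edges. The Ising, Potts and Solid-on-Solid (SOS) models are of this kind. Avrachenkov, Iskhakov and Mironov \cite{AIM} use such fields to generate social networks with attributes. They prove that the Glauber dynamics mixes in $O(n\log(n/\varepsilon))$ steps when the temperature exceeds a threshold determined by the interaction matrix and the maximum degree.

We study how far the condition on the temperature can be removed by choosing the graph. The remark that closes Section~4 of \cite{AIM} conjectures that every matrix admits a graph with fast mixing at all temperatures. If any graphs are allowed, long paths are an answer. Social networks, however, have short distances and are hard to cut in two, and these features usually produce a phase transition. We therefore ask for which matrices the graphs in the conjecture can be \emph{expanders}.

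For matrices with rational entries there is exactly one obstruction. We call a matrix \emph{split} if, like the ferromagnetic Ising model, it has two classes of values that tie on every connected graph and never occur together in a ground state. For every real symmetric matrix that is not split, Theorem~\ref{th:fast} gives bounded-degree expanders with mixing time $O(n\log(n/\varepsilon))$ at every fixed temperature. For every rational split matrix, Theorem~\ref{th:slow} gives an exponential lower bound on all bounded-degree expanders at low temperature. Deciding which case holds is NP-hard. As a complement, Theorem~\ref{th:all} describes the families of graphs that serve all matrices at once. They are also exactly the families that serve the quadratic model with six values used in \cite{AIM} for school grades.

To our knowledge, rapid mixing on expanders at all temperatures was known only for special classes of matrices. The antiferromagnetic Potts model satisfies Dobrushin's condition at all temperatures if the number of values exceeds twice the degree \cite{SS}. The antiferromagnetic Ising model mixes rapidly on line graphs \cite{DHJM}, in $O(n\log n)$ steps if the degree is bounded \cite{CLV2}. In the other direction, slow mixing of ferromagnetic Ising and Potts models on expanders is well known, see e.g.\ \cite{BGP}. Polynomial bounds at all temperatures follow from small cutwidth \cite{BKMP}, but expanders have linear cutwidth.

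Our graphs are obtained by replacing edges with copies of a fixed gadget, as in the decoration transformation \cite{Fisher}. The main work is to find, for an arbitrary matrix that is not split, one gadget that transmits almost no correlation at \emph{any} temperature. Expressing relations by sets of optimal configurations, and the use of Farkas' lemma in the lower bound, are techniques from valued constraint satisfaction \cite{FZ,TZ}.

Finally, our question should be distinguished from that of Brightwell and Winkler \cite{BW}. They classify the hard constraints for which, on every graph of bounded degree, suitable external fields give a unique Gibbs measure. Here there are no external fields to tune, and it is the graph that is chosen.

\section{Model}

All graphs are finite and simple. Let $G=(V,E)$ have $n$ vertices, let $M=\{1,\dots,m\}$ be the set of attribute values, and let $\V$ be a real symmetric $m\times m$ \emph{interaction matrix}. We write $|\V|$ for the largest absolute value of its entries. The energy of a configuration $\sigma\in M^V$ and the Gibbs distribution at inverse temperature $\beta\in[0,\infty)$ are
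$$
\En_G(\sigma)=\sum_{uv\in E}\V(\sigma(u),\sigma(v)),\qquad \pi(\sigma)\propto e^{-\beta\En_G(\sigma)}.
$$
A \emph{ground state} of $G$ is a configuration of minimum energy.

One step of the Glauber dynamics picks a uniformly random vertex and resamples its value from $\pi$ conditioned on all other values. Let $P_\sigma^t$ be the distribution after $t$ steps started from $\sigma$. For $0<\varepsilon\le1/4$ put
$$
\tmix(\varepsilon)=\min\{t:\ \max_\sigma\|P_\sigma^t-\pi\|_{TV}\le\varepsilon\},\qquad \tmix=\tmix(1/4).
$$
A family of graphs is \emph{fast for} $\V$ if for every $\beta$ there is a constant $C$ such that $\tmix(\varepsilon)\le Cn\ln(n/\varepsilon)$ for all its members and all $\varepsilon$. This is the form of the bound in \cite{AIM}.

The \emph{expansion} of $G$ is $h(G)=\min_{0<|A|\le n/2}|\partial A|/|A|$, where $\partial A$ is the set of edges leaving $A\subseteq V$. An \emph{expander family} is a sequence of graphs with $n\to\infty$, bounded maximum degree, and $h(G)$ bounded away from zero.

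\medskip\noindent\textbf{Definition.}
The matrix $\V$ is \emph{split} if there is a partition $M=M_1\sqcup M_2$ such that every connected graph
\begin{enumerate}
\item[(i)] has a ground state with all values in $M_1$ and one with all values in $M_2$;
\item[(ii)] has no ground state that takes values in both $M_1$ and $M_2$.
\end{enumerate}

For example, let $m\ge2$. The quadratic model $\V(x,y)=(x-y)^2$, the SOS model and the ferromagnetic Potts model are split, since their ground states on a connected graph are the constant configurations. The identity matrix, which is antiferromagnetic with our sign convention, is not split. More examples are given in Section~\ref{sec:ex}.

A \emph{gadget} is a connected graph $\Gamma$ with two distinct marked vertices $s,t$, its \emph{terminals}. For a graph $B$, we form $B[\Gamma]$ by orienting the edges of $B$ arbitrarily and replacing each edge $(u,v)$ by its own copy of $\Gamma$ with $s=u$ and $t=v$. The \emph{transfer matrix} of $\Gamma$ is
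$$
T_\Gamma(x,y)=\sum_{\sigma:\ \sigma(s)=x,\ \sigma(t)=y}e^{-\beta\En_\Gamma(\sigma)}.
$$
Joining gadgets in series multiplies their transfer matrices.

\section{Preliminaries}

This section collects the known results that we need.

For a positive distribution $\mu$ on $M^V$ and $f\ge0$, let $\Ent_\mu f=\mu[f\ln f]-\mu[f]\ln\mu[f]$. For $\Lambda\subseteq V$, we write $\mu_\Lambda$ and $\Ent_\Lambda$ for expectation and entropy conditioned on the values outside $\Lambda$. We say that $\mu$ satisfies \emph{approximate tensorization} $\mathrm{AT}(C)$ if
$$
\Ent_\mu f\le C\sum_{v\in V}\mu[\Ent_vf]\qquad\text{for all }f\ge0.
$$

\begin{Lemma}[see e.g.\ \cite{CMT,CLV}]\label{l:at}
\begin{enumerate}
\item[(a)] A product distribution satisfies $\mathrm{AT}(1)$.
\item[(b)] If $\mu(\sigma)\le K\mu(\tau)$ for all $\sigma,\tau$, then $\mu$ satisfies $\mathrm{AT}(K)$.
\item[(c)] If $\pi$ satisfies $\mathrm{AT}(C)$, then $2\|P_\sigma^t-\pi\|_{TV}^2\le e^{-t/(Cn)}\ln(1/\pi(\sigma))$.
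\end{enumerate}
\end{Lemma}

Part (b) is a comparison with the uniform distribution through the formula $\Ent_\mu f=\inf_{a>0}\mu[f\ln(f/a)-f+a]$, whose integrand is nonnegative. Part (c) combines the decay of relative entropy with Pinsker's inequality.

The next lemma is the high-temperature theorem of Caputo, Menz and Tetali \cite{CMT}. Its constants do not depend on the one-site factors.

\begin{Lemma}\label{l:cmt}
For every $d$ there are $\delta_0>0$ and $C_0$ with the following property. Let $B$ have maximum degree at most $d$, and let
$$
\nu(\sigma)\propto\prod_{v\in V(B)}\nu_v(\sigma(v))\,\exp\Big(\sum_{uv\in E(B)}w_{uv}(\sigma(u),\sigma(v))\Big),
$$
where the $\nu_v$ are positive distributions on $M$ and $|w_{uv}|\le\delta_0$. Then $\nu$ satisfies $\mathrm{AT}(C_0)$.
\end{Lemma}

We measure how far a positive matrix $T$ is from having rank one by
$$
D(T)=\max_{x,x',y,y'}\ln\frac{T(x,y)\,T(x',y')}{T(x,y')\,T(x',y)}.
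$$
Birkhoff's contraction theorem \cite{Birkhoff} has the following consequence.

\begin{Lemma}\label{l:birk}
For positive matrices, $D(TT')\le\tanh(D(T)/4)\,D(T')$.
\end{Lemma}

The last lemma follows from the theorem of Chen, Liu and Vigoda \cite{CLV} on spectral independence, since an eigenvalue is at most the largest absolute row sum. It is used only for Theorem~\ref{th:all}.

\begin{Lemma}\label{l:clv}
Let $G$ have maximum degree at most $\Delta$. Suppose that every distribution $\mu$ obtained from $\pi$ by fixing the values on some set of vertices satisfies, for all free vertices $u$ and all $x\in M$,
$$
\mu(\sigma(u)=x)\ge b,\qquad
\sum_{v\ne u}\sum_{y\in M}\big|\mu(\sigma(v)=y\mid\sigma(u)=x)-\mu(\sigma(v)=y)\big|\le\eta,
$$
where $b>0$. Then $\tmix(\varepsilon)\le C(\Delta,b,\eta)\,n\ln(n/\varepsilon)$.
\end{Lemma}

\section{Main results}

We begin with the construction.

\begin{Theorem}\label{th:fast}
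Let $\V$ be a real symmetric matrix that is not split, and let $d\ge3$. There are a gadget $\Gamma$ and a constant $C$, depending only on $\V$ and $d$, such that for every graph $B$ of maximum degree at most $d$ and every $\beta\ge0$, the Glauber dynamics on $B[\Gamma]$ satisfies
$$
\tmix(\varepsilon)\le Ce^{C\beta}\,n\ln(n/\varepsilon),
$$
where $n$ is the number of vertices of $B[\Gamma]$. If $B$ runs through an expander family, then so does $B[\Gamma]$.
\end{Theorem}

A factor exponential in $\beta$ cannot be avoided in general. The matrix $\left(\begin{smallmatrix}0&2\\2&1\end{smallmatrix}\right)$ is not split. On any graph without isolated vertices, the configuration with all values equal to $2$ has stationary probability at most $1/2$, and one step leaves it with probability at most $e^{-\beta}$. Hence $\tmix\ge e^\beta/4$.

\begin{proof}
It is convenient to work with \emph{weighted graphs}. In these, each edge $e$ has a positive integer weight $z_e$ that multiplies its term in the energy. We use two elementary operations.

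\smallskip\noindent\emph{Gluing.} Suppose that $F$ is an edge-disjoint union of weighted graphs $F_i$ and that some configuration is a ground state on every $F_i$. Then the ground states of $F$ are exactly the configurations with this property.

\smallskip\noindent\emph{Adding weak edges.} Add to $F$ some new edges of weight one, possibly with new vertices, and multiply all the old weights by a sufficiently large integer. Then every ground state of the new graph restricts to a ground state of $F$.

\smallskip
The first lemma removes the weights without breaking any ties.

\begin{Lemma}\label{l:simple}
For every connected weighted graph $F$ there is a connected unweighted graph $G$ containing a copy of $F$, such that the restrictions of the ground states of $G$ to this copy are exactly the ground states of the weighted graph $F$.
\end{Lemma}

\begin{proof}
Let $Z$ be a common multiple of the weights and let $I=\prod_{e\in E(F)}\{1,\dots,Z/z_e\}$. For $u\in V(F)$ and $i\in I$, put
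$$
u_i=\big(u,(i_e)_{e\not\ni u}\big).
$$
Let $G$ have the vertices $u_i$ and the edges $u_iv_i$ with $uv\in E(F)$, each taken once. Every $i\in I$ gives a copy $F_i$ of $F$ in $G$. The edge $u_iv_i$ determines all coordinates of $i$ except $i_{uv}$, on which it does not depend. So it lies in exactly $Z/z_{uv}$ copies, and
$$
Z\,\En_G(\sigma)=\sum_{i\in I}\En_F(\sigma|_{F_i}).
$$
For any ground state $\tau$ of $F$, the configuration $u_i\mapsto\tau(u)$ minimizes all terms on the right at once. Thus it is a ground state of $G$, and every ground state of $G$ minimizes every term. Finally, $G$ is connected, because copies whose indices differ in one coordinate share an edge.
\hfill$\Box$
\end{proof}

For vertices $s,t$ of a weighted graph $F$, let
$$
R(F,s,t)=\{(\sigma(s),\sigma(t)):\ \sigma\text{ is a ground state of }F\}.
$$
The next lemma is the central step. It produces a gadget in whose ground states the value at one terminal puts no constraint on the value at the other.

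\begin{Lemma}\label{l:key}
If $\V$ is not split, there are a gadget $(F,s,t)$ and a nonempty set $S\subseteq M$ with $R(F,s,t)=S\times S$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{l:simple} it suffices to find a weighted gadget. Choose a connected weighted graph $Q$ and a vertex $o$ for which the set
$$
S=\{\sigma(o):\ \sigma\text{ is a ground state of }Q\}
$$
has the smallest possible size. Minimality gives the following property.
\begin{itemize}
\item[$(*)$] If a vertex of a connected weighted graph has its value in $S$ in every ground state, then it takes each value of $S$ in some ground state.
\end{itemize}

\emph{Step 1.} Write $x\sim y$ if some ground state of some connected weighted graph takes both values $x$ and $y$. The one-vertex graph shows that $\sim$ is reflexive, and gluing at a vertex shows that it is transitive. So it is an equivalence relation. We claim that $S$ lies in one class.

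Let $G$ be any connected graph. Take the disjoint union of $G$ and $Q$, and add a weak edge from $o$ to a vertex of $G$. Every ground state of the result restricts to ground states of $G$ and $Q$. By $(*)$, for each $a\in S$ there is one with $\sigma(o)=a$. Thus $G$ has a ground state with all its values in the class of $a$. Suppose that $S$ meets two classes. Let $M_1$ be one of them and $M_2=M\setminus M_1$. We have just proved (i), and (ii) holds by the definition of $\sim$. So $\V$ is split, a contradiction.

\emph{Step 2.} Call a relation $R\subseteq S\times S$ \emph{realizable} if $R=R(F,s,t)$ for a connected weighted graph $F$, where we allow $s=t$. The diagonal of $S$ is realized by $(Q,o,o)$. By $(*)$, both projections of a realizable relation equal $S$. Hence gluing in series shows that the composition $RR'$ of realizable relations is realizable. So is the inverse $R^{-1}$.

Let $\theta$ be a largest realizable relation containing the diagonal. If $R$ is realizable and contains the diagonal, then $\theta R\supseteq\theta\cup R$. Maximality gives $\theta R=\theta$, and therefore
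\begin{equation}\label{eq:max}
R\subseteq\theta\quad\text{for every realizable $R$ containing the diagonal.}
\end{equation}
Applying this to $\theta^{-1}$ and $\theta\theta$ shows that $\theta$ is an equivalence relation on $S$. We denote its classes by $[x]$.

\emph{Step 3.} We show that $[a]=[b]$ for any distinct $a,b\in S$. By Step~1, some connected weighted graph has a ground state with value $a$ at a vertex $s$ and value $b$ at a vertex $t$. Glue a copy of $Q$ to each of $s$ and $t$ at its vertex $o$. This realizes a relation $R_0\subseteq S\times S$ that contains $(a,b)$.

Put $R=\theta R_0\theta$, which is realized with distinct terminals. By \eqref{eq:max}, both $RR^{-1}$ and $R^{-1}R$ are contained in $\theta$. Hence there is a permutation $g$ of the classes such that
$$
R=\{(x,y)\in S\times S:\ [y]=g[x]\},\qquad g[a]=[b].
$$
Choose $k\ge3$ such that $g^k$ is the identity. Glue $k$ copies of a graph realizing $R$ into a directed ring with junctions $s_0,\dots,s_{k-1}$. Any choice of values $\sigma(s_i)\in g^i[a]$ extends to a ground state of every copy. So all ground states of the ring satisfy $(\sigma(s_0),\sigma(s_1))\in R$. Add a new vertex $w$, joined to every junction by a weak edge, and call the resulting wheel $W$. Its ground states satisfy the same condition.

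By $(*)$, the wheel has a ground state $\sigma$ with $\sigma(s_0)=a$. Then $b'=\sigma(s_1)$ lies in $[b]$. Rotation by one step is an automorphism of $W$ that fixes $w$. It turns $\sigma$ into a ground state $\sigma'$ with
$$
\sigma'(s_0)=b',\qquad\sigma'(w)=\sigma(w).
$$
Now glue two copies of $W$ at $w$, and take the two copies of $s_0$ as terminals. The relation so realized contains the diagonal and the pair $(a,b')$. By \eqref{eq:max}, $[a]=[b']=[b]$.

Thus $\theta=S\times S$. If $|S|\ge2$, the terminals of a graph realizing $\theta$ are necessarily distinct. If $|S|=1$, take two copies of $Q$, join their vertices $o$ by a weak edge, and use these vertices as terminals.
\hfill$\Box$
\end{proof}

We now pass from ground states to all temperatures.

\begin{Lemma}\label{l:insul}
If $\V$ is not split, then for every $\delta>0$ there is a gadget $\Gamma$ such that $D(T_\Gamma)\le\delta$ for all $\beta\ge0$.
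\end{Lemma}

\begin{proof}
Take $F$ and $S$ from Lemma~\ref{l:key}. Let $c(x,y)$ be the minimum of $\En_F(\sigma)-\min\En_F$ over the configurations with terminal values $x,y$. Then $c=0$ on $S\times S$, and $c\ge\gamma$ elsewhere for some $\gamma>0$. Define the cost of a walk $x_0,\dots,x_\ell$ in $M$ to be $\sum_ic(x_{i-1},x_i)$. Let $\alpha(x)$ be the least cost of a walk from $x$ to $S$, and let $\alpha'(y)$ be the least cost of a walk from $S$ to $y$. Both are attained by walks with fewer than $m$ steps.

Fix $L\ge2m$ with $\gamma L\ge\max\alpha+\max\alpha'$. The least cost of an $L$-step walk from $x$ to $y$ is exactly $\alpha(x)+\alpha'(y)$. Indeed, a walk that visits $S$ costs at least this much, and a walk that avoids $S$ costs at least $\gamma L$. The value is attained by connecting two optimal walks with steps inside $S$, which cost nothing.

Let $F_L$ consist of $L$ copies of $F$ in series, and let $r_0$ be its number of vertices. Then
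$$
T_{F_L}(x,y)=e^{-\beta(L\min\En_F+\alpha(x)+\alpha'(y))}\,N_\beta(x,y),\qquad1\le N_\beta(x,y)\le m^{r_0}.
$$
The exponential factor cancels in the definition of $D$. So $D(T_{F_L})\le D_0:=2r_0\ln m$ for all $\beta$. Let $\Gamma$ consist of $j$ copies of $F_L$ in series. Lemma~\ref{l:birk} gives $D(T_\Gamma)\le D_0\tanh(D_0/4)^{j-1}$, which is at most $\delta$ for large $j$.
\hfill$\Box$
\end{proof}

We return to the theorem. Take $\Gamma$ from Lemma~\ref{l:insul} with $\delta=\min\{\delta_0,1/(4d^2)\}$, and let $r$ be its number of vertices. The graph $G=B[\Gamma]$ has maximum degree at most $dr$. The marginal $\nu$ of $\pi$ on $V(B)$ is proportional to $\prod_{(u,v)}T_\Gamma(\sigma(u),\sigma(v))$, where the product is over the oriented edges of $B$. Moreover,
\begin{equation}\label{eq:factor}
T_\Gamma(x,y)=\frac{T_\Gamma(x,1)\,T_\Gamma(1,y)}{T_\Gamma(1,1)}\,e^{w(x,y)},\qquad|w(x,y)|\le\delta.
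\end{equation}
By Lemma~\ref{l:cmt}, $\nu$ satisfies $\mathrm{AT}(C_0)$ for every $\beta$.

Next we lift this inequality to $G$. For $e\in E(B)$, let $I_e$ be the set of non-terminal vertices in the corresponding copy of $\Gamma$, and let $I=\bigcup_eI_e$. Given the values on $V(B)$, the configurations on the sets $I_e$ are independent. Let $f\ge0$ and $\bar f=\pi_If$, a function of the values on $V(B)$. The chain rule for entropy and tensorization over the independent sets $I_e$ give
\begin{equation}\label{eq:chain}
\Ent_\pi f=\Ent_\nu\bar f+\pi[\Ent_If]
\le C_0\sum_{v\in V(B)}\nu[\Ent^\nu_v\bar f]+\sum_{e\in E(B)}\pi[\Ent_{I_e}f],
\end{equation}
where $\Ent_v^\nu$ denotes conditional entropy under $\nu$.

For $v\in V(B)$, put $\Lambda_v=\{v\}\cup\bigcup_{e\ni v}I_e$ and $J=I\setminus\Lambda_v$. Fix the values on $V(B)\setminus\{v\}$. Then the configurations on $\Lambda_v$ and on $J$ are independent, and $\bar f$ is the conditional expectation of $\pi_Jf$ given $\sigma(v)$. Jensen's inequality and the convexity of entropy yield
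\begin{equation}\label{eq:block}
\Ent_v^\nu\bar f=\Ent_{\Lambda_v}\bar f\le\Ent_{\Lambda_v}(\pi_Jf)\le\pi_J[\Ent_{\Lambda_v}f].
\end{equation}
Each of the blocks $\Lambda_v$ and $I_e$ meets at most $dr^2$ edges. By Lemma~\ref{l:at}(b), its conditional distribution satisfies $\mathrm{AT}(K)$ with $K=e^{2\beta|\V|dr^2}$. A vertex lies in at most two blocks $\Lambda_v$ and at most one block $I_e$. So \eqref{eq:chain} and \eqref{eq:block} show that $\pi$ satisfies $\mathrm{AT}((2C_0+1)K)$. Since $\ln(1/\pi(\sigma))\le n(\ln m+\beta|\V|dr)$, Lemma~\ref{l:at}(c) gives the bound on $\tmix(\varepsilon)$.

It remains to estimate the expansion when $h(B)>0$. Consider a cut of $G$ with $k$ edges. Since $\Gamma$ is connected, at most $k$ of its copies meet both sides. So the induced cut of $B$ has at most $k$ edges, and one side $A$ contains at most $k/h(B)$ vertices of $B$. Every vertex of $A$ lies in a copy of $\Gamma$ that meets both sides or has a terminal in $A$. Hence $|A|\le rk(1+d/h(B))$, and
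\begin{equation}\label{eq:exp}
h(B[\Gamma])\ge\frac{1}{r\,(1+d/h(B))}.
\end{equation}
This completes the proof of the theorem.
\hfill$\Box$
\end{proof}

The lower bound applies to all graphs, not only to those built from gadgets.

\begin{Theorem}\label{th:slow}
Let $\V$ be split. Assume that its entries are rational, or that its smallest entry occurs on the diagonal. For every $\Delta$ there is $c=c(\V,\Delta)>0$ such that every connected graph with $n\ge2$ vertices and maximum degree at most $\Delta$ satisfies, for all $\beta\ge0$,
$$
\tmix\ge\tfrac14\exp\big((c\,\beta\,h(G)-\ln m)\,n\big).
$$
\end{Theorem}

The definition of a split matrix says only that using both classes costs some positive amount of energy. We have to show that the cost is proportional to the size of the interface, although we know nothing about the structure of the ground states.

\begin{proof}
Let $A(\sigma)=\sigma^{-1}(M_1)$. We first find $c_1=c_1(\V,\Delta)>0$ such that
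\begin{equation}\label{eq:wall}
\En_G(\sigma)\ge\min\En_G+c_1|\partial A(\sigma)|\qquad\text{for all }\sigma.
\end{equation}

Suppose that the smallest entry $v_0$ of $\V$ is on the diagonal. Then $\min\En_G=v_0|E|$. Condition (ii) for a single edge gives $\V(x,y)>v_0$ whenever $x\in M_1$ and $y\in M_2$, and \eqref{eq:wall} follows.

Suppose now that $\V$ is rational. Let $U=M\times\{1,\dots,\Delta+1\}$, and let $\iota:U\to M$ be the first coordinate. We consider vectors indexed by the unordered pairs $\{a,b\}$ of distinct elements of $U$. For each map $\tau:U\to M$, put
$$
d_\tau(\{a,b\})=\V(\tau(a),\tau(b))-\V(\iota(a),\iota(b)).
$$
Let $\chi$ be the indicator of the pairs for which $\iota(a)$ and $\iota(b)$ lie in different parts, and define the cone
$$
\mathcal{C}=\{z\ge0:\ \langle z,d_\tau\rangle\ge0\text{ for all }\tau\}.
$$
An integer point $z\in\mathcal{C}$ is a weighted graph on $U$ for which $\iota$ is a ground state, and hence a ground state on each component. By Lemma~\ref{l:simple}, condition (ii) also holds for connected weighted graphs. So $\langle z,\chi\rangle=0$. Being a rational polyhedral cone, $\mathcal{C}$ is generated by its integer points, and thus $\langle z,\chi\rangle=0$ on all of $\mathcal{C}$. By Farkas' lemma there are numbers $\lambda_\tau\ge0$ such that, in every coordinate,
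\begin{equation}\label{eq:farkas}
\chi\le-\sum_\tau\lambda_\tau d_\tau.
\end{equation}
They depend only on $\V$ and $\Delta$, and they are not all zero because $\chi\ne0$.

Take a proper colouring $\kappa$ of $G$ with $\Delta+1$ colours. The map $\psi(v)=(\sigma(v),\kappa(v))$ sends each edge of $G$ to a pair of distinct elements of $U$. Let $z$ count the edges sent to each pair. Then $\langle z,\chi\rangle=|\partial A(\sigma)|$, while
$$
-\langle z,d_\tau\rangle=\En_G(\sigma)-\En_G(\tau\circ\psi)\le\En_G(\sigma)-\min\En_G.
$$
Pairing \eqref{eq:farkas} with $z$ gives \eqref{eq:wall} with $c_1=1/\sum_\tau\lambda_\tau$.

The rest is a standard bottleneck argument. Let $\sigma_1,\sigma_2$ be ground states with values in $M_1$ and in $M_2$. Put $k=\lfloor n/2\rfloor\ge n/3$ and $\mathcal{B}=\{\sigma:|A(\sigma)|=k\}$. By stationarity and \eqref{eq:wall}, for $i=1,2$ and every $t$,
$$
P^t_{\sigma_i}(\mathcal{B})\le\frac{\pi(\mathcal{B})}{\pi(\sigma_i)}\le\rho:=m^ne^{-c_1\beta h(G)n/3}.
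$$
One step changes $|A(\sigma)|$ by at most one. Until it visits $\mathcal{B}$, the chain from $\sigma_1$ has $|A|>k$ and the chain from $\sigma_2$ has $|A|<k$. Hence $\|P^t_{\sigma_1}-P^t_{\sigma_2}\|_{TV}\ge1-2t\rho$. At $t=\tmix$ this distance is at most $1/2$. So $\tmix\ge1/(4\rho)$, and we may take $c=c_1/3$.
\hfill$\Box$
\end{proof}

Together the two theorems give the dichotomy.

\begin{col}\label{c:dich}
Let $\V$ be symmetric, with rational entries or with its smallest entry on the diagonal. Some expander family is fast for $\V$ if and only if $\V$ is not split. If $\V$ is split, every expander family has $\tmix\ge e^{\Omega(n)}$ for all sufficiently large $\beta$.
\end{col}

For split matrices the conjecture of \cite{AIM} survives as soon as the expansion is allowed to tend to zero. This is a consequence of the next theorem, whose proof combines standard tools. Let $\mathbb{P}_p$ denote bond percolation on $G$, in which each edge is open independently with probability $p$. The largest mean cluster size is
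$$
s_p(G)=\max_u\sum_v\mathbb{P}_p(u\leftrightarrow v).
$$

\begin{Theorem}\label{th:all}
Let $\V_0(x,y)=\varphi(|x-y|)$ on an even number $m_0$ of values, where $\varphi$ is convex and $\varphi(1)>\varphi(0)$. For any family of graphs, the following are equivalent:
\begin{enumerate}
\item[(a)] the family is fast for every $m$ and every $\V$;
\item[(b)] the family is fast for $\V_0$;
\item[(c)] for every $p<1$, $s_p(G)$ is bounded over the family.
\end{enumerate}
\end{Theorem}

\begin{proof}
Clearly (a) implies (b).

Assume (b) and fix $\beta$. The relaxation time satisfies $\tmix(\varepsilon)\ge(t_{\mathrm{rel}}-1)\ln(1/(2\varepsilon))$, see \cite{LPW}. Letting $\varepsilon\to0$ gives $t_{\mathrm{rel}}\le C'n$, with $C'$ independent of the graph. We use an embedded Ising model, as in \cite{Wolff}. Write $\sigma(v)-(m_0+1)/2=\xi_va_v$ with $\xi_v=\pm1$ and $a_v\ge1/2$. By symmetry $\pi[\xi_v]=0$. For $f=\sum_vb_v\xi_v$, the Poincar\'e inequality gives
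$$
\Var_\pi f\le C'\sum_v\pi[\Var_vf]\le C'\sum_vb_v^2.
$$
So the covariance matrix of $\xi$ has norm at most $C'$, and $\sum_v\pi[\xi_u\xi_v]^2\le C'^2$ for each $u$.

Given $(a_v)$, the signs form a ferromagnetic Ising model without external field. By convexity, a disagreement on the edge $uv$ costs energy
$$
\varphi(a_u+a_v)-\varphi(|a_u-a_v|)\ge\varphi(1)-\varphi(0).
$$
The correlations of this model are the connection probabilities in its random-cluster representation. That representation dominates $\mathbb{P}_q$ with $q=\tanh(\beta(\varphi(1)-\varphi(0))/2)$, see \cite{Grimmett}. Hence $\pi[\xi_u\xi_v]\ge\mathbb{P}_q(u\leftrightarrow v)$. Intersecting two independent percolations shows that $\mathbb{P}_{q^2}(u\leftrightarrow v)\le\mathbb{P}_q(u\leftrightarrow v)^2$. Therefore $s_{q^2}(G)\le C'^2$. Since $q\to1$ as $\beta\to\infty$, we obtain (c).

Assume (c), and fix $\V$ and $\beta$. The degrees are bounded by $\Delta=2\sup_Gs_{1/2}(G)$. So all conditional one-site probabilities are at least $b=e^{-2\beta|\V|\Delta}/m$. We check the second condition of Lemma~\ref{l:clv} by swapping clusters between two copies, as in \cite{vdB,Sheffield}.

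Shift $\V$ so that its smallest entry is zero, and put $\zeta=e^{-2\beta\max\V}$. Let $\sigma,\tau$ be independent samples from a conditional distribution $\mu$ as in that lemma. Their joint weight is a product over the edges of
$$
w_{uv}=e^{-\beta(\V(\sigma(u),\sigma(v))+\V(\tau(u),\tau(v)))}\in[\zeta,1].
$$
Given $\sigma$ and $\tau$, open each edge $e$ independently with probability $1-\zeta/w_e\le1-\zeta$. In the resulting joint weight, an open edge contributes $w_e-\zeta$ and a closed edge contributes $\zeta$. This weight, and the conditioning, are preserved by exchanging $\sigma$ and $\tau$ on the open cluster of $u$. For indicator functions $f_1,f_2$ on $M$, consider
$$
Y=\big(f_1(\sigma(u))-f_1(\tau(u))\big)\big(f_2(\sigma(v))-f_2(\tau(v))\big).
$$
Its mean is $2\Cov_\mu(f_1(\sigma(u)),f_2(\sigma(v)))$, and the exchange reverses its sign when $u\not\leftrightarrow v$. So this covariance is at most $\frac12\mathbb{P}_{1-\zeta}(u\leftrightarrow v)$ in absolute value. Lemma~\ref{l:clv} now applies with $\eta=m\sup_Gs_{1-\zeta}(G)/(2b)$ and gives (a).
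\hfill$\Box$
\end{proof}

\begin{col}\label{c:slowly}
In a family that is fast for every $\V$, we have $h(G)\to0$ as $n\to\infty$. Conversely, for any sequence $h_n\to0$ there is such a family of connected graphs with $n\to\infty$, maximum degree $3$ and $h(G)\ge h_n$.
\end{col}

\begin{proof}
By Theorem~\ref{th:all}, a family that is fast for every $\V$ has bounded degrees. The first claim then follows from Theorem~\ref{th:slow} for the Ising model.

For the second claim, take a cubic expander family. For each $L$, form $G_L$ from one of its members by replacing every edge with a path of length $L$. By \eqref{eq:exp}, which holds for any gadget, $h(G_L)\ge c/L$ for a constant $c>0$. Choose the member so large that $c/L\ge h_n$. At most $6\cdot2^{\ell/L}$ paths of length $\ell$ start at any vertex, so $s_p(G_L)\le6\sum_{\ell\ge0}(2^{1/L}p)^\ell$. For fixed $p<1$ this is at most $6/(1-\sqrt p)$ for all but finitely many $L$. Hence condition (c) holds.
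\hfill$\Box$
\end{proof}

\noindent\textbf{Remark.}
In the proof of Theorem~\ref{th:slow}, rationality is used to generate the cone $\mathcal{C}$ by integer points. We do not know whether Corollary~\ref{c:dich} holds for all real symmetric matrices. The expanders of Theorem~\ref{th:fast} need not be regular, and we do not know the classification for regular expanders either.

\section{Simulations and examples}

\subsection{Perfect simulation}

On the graphs of Theorem~\ref{th:fast}, exact sampling needs neither submodularity nor the factor $e^{C\beta}$.

\begin{col}\label{c:perfect}
In the setting of Theorem~\ref{th:fast}, an exact sample from $\pi$ on $B[\Gamma]$ can be generated with $O(n\ln n)$ updates of bounded size in expectation. The implied constants do not depend on $\beta$.
\end{col}

\begin{proof}
We apply coupling from the past \cite{PW} to the Glauber dynamics of $\nu$, keeping track of unknown values as in \cite{HN}. By \eqref{eq:factor}, $\nu$ has the form in Lemma~\ref{l:cmt} with $|w_{uv}|\le\delta$. So every conditional distribution at $v$ is at least $e^{-2d\delta}\nu_v$. With probability $e^{-2d\delta}$, an update can therefore draw from $\nu_v$ without reading the neighbours.

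Start at time $-T$ with all $N=|V(B)|$ values unknown. After an update, the new value is unknown only if the update read the neighbours and one of them was unknown. Thus each step multiplies the expected number of unknown values by at most
$$
1-\frac{1-2d^2\delta}{N}\le1-\frac1{2N}.
$$
Some value is still unknown at time $0$ with probability at most $Ne^{-T/(2N)}$. Doubling $T$ until all values are known gives an exact sample from $\nu$ after $O(N\ln N)$ updates in expectation. It remains to sample each set $I_e$ given the values at its terminals.
\hfill$\Box$
\end{proof}

For split submodular matrices the situation is the opposite. A symmetric submodular matrix satisfies $\V(x,x)+\V(y,y)\le2\V(x,y)$, so its smallest entry is on the diagonal and Theorem~\ref{th:slow} applies. The coalescence time $T_*$ of the monotone algorithm in \cite{AIM} satisfies $\mathbb{P}(T_*>t)\ge\max_\sigma\|P^t_\sigma-\pi\|_{TV}$, and hence $\mathbb{E}T_*\ge\tmix/4$. So this algorithm takes exponential expected time on every expander family at sufficiently low temperature.

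\subsection{Examples of interaction matrices}\label{sec:ex}

Let $H_0$ be the graph on $M$, with loops allowed, whose edges are the pairs at which $\V$ is smallest. These pairs are the ground states of a single edge. So in a partition witnessing that $\V$ is split, each component of $H_0$ lies within one part, and each part contains an edge of $H_0$.

\smallskip\noindent\emph{Generic and antiferromagnetic matrices.}
If all edges of $H_0$ lie in one component, then $\V$ is not split. This includes the antiferromagnetic Potts models. It also includes every matrix whose minimum is attained at a single unordered pair, so Theorem~\ref{th:fast} applies to an open dense set of matrices.

\smallskip\noindent\emph{Matrices expressing homophily.}
Suppose that $H_0$ has a loop, as it does for submodular matrices. The ground states are then the homomorphisms to $H_0$, and $\V$ is split exactly when at least two components of $H_0$ contain a loop. If there are two such components, take one of them as $M_1$. If there is only one, it contains the values of every ground state of the complete graph $K_{m+1}$, so (i) fails.

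In particular, no expander family is fast for the quadratic model with six values, which \cite{AIM} fits to the AddHealth network. The families that are fast for it are exactly those in Theorem~\ref{th:all}(c). If one diagonal entry is lowered by any positive amount, some expander family becomes fast.

\smallskip\noindent\emph{A hard family of matrices.}
Let $H$ be a connected graph containing a triangle, and let $M$ be the vertex set of the disjoint union of $H$ and $K_3$. Put $\V(x,y)=0$ if $xy$ is an edge of this union, and $\V(x,y)=1$ otherwise. Then $\V$ is split if and only if $H$ is $3$-colourable.

Suppose first that $H$ is $3$-colourable, and take $M_1=V(H)$ and $M_2=V(K_3)$. A configuration on a connected graph that uses both parts has an edge $uv$ with $\sigma(u)\in M_1$ and $\sigma(v)\in M_2$. Apply to all values in $M_1$ a homomorphism $H\to K_3$ that does not send $\sigma(u)$ to $\sigma(v)$. This lowers the energy, which proves (ii). The homomorphisms $H\to K_3$ and $K_3\to H$ carry ground states from each part to the other, which proves (i).

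Suppose next that $H$ is not $3$-colourable. Then every ground state of the graph $H$ itself is a homomorphism with values in $V(H)$. This set is a component of $H_0$, so (i) fails.

Deciding whether a $0$--$1$ matrix is split is therefore NP-hard. By Corollary~\ref{c:dich}, it is coNP-hard to decide whether such a matrix admits an expander family with rapid mixing at every temperature.

\begin{thebibliography}{99}

\bibitem{AIM}
Avrachenkov, K., Iskhakov, L., Mironov, M.: On mixing in pairwise Markov random fields with application to social networks. In: Algorithms and Models for the Web Graph (WAW 2016). Springer (2016). arXiv:1611.09189

\bibitem{vdB}
van den Berg, J.: A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. Commun. Math. Phys. 152 (1993)

\bibitem{BKMP}
Berger, N., Kenyon, C., Mossel, E., Peres, Y.: Glauber dynamics on trees and hyperbolic graphs. Probab. Theory Relat. Fields 131 (2005)

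\bibitem{Birkhoff}
Birkhoff, G.: Extensions of Jentzsch's theorem. Trans. Amer. Math. Soc. 85 (1957)

\bibitem{BGP}
Bordewich, M., Greenhill, C., Patel, V.: Mixing of the Glauber dynamics for the ferromagnetic Potts model. Random Struct. Algorithms 48 (2016)

\bibitem{BW}
Brightwell, G.R., Winkler, P.: Gibbs measures and dismantlable graphs. J. Combin. Theory Ser. B 78 (2000)

\bibitem{CMT}
Caputo, P., Menz, G., Tetali, P.: Approximate tensorization of entropy at high temperature. Ann. Fac. Sci. Toulouse Math. 24 (2015)

\bibitem{CLV}
Chen, Z., Liu, K., Vigoda, E.: Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. In: STOC (2021). arXiv:2011.02075

\bibitem{CLV2}
Chen, Z., Liu, K., Vigoda, E.: Spectral independence via stability with applications to Holant-type problems. In: FOCS (2021)

\bibitem{DHJM}
Dyer, M., Heinrich, M., Jerrum, M., M\"uller, H.: Polynomial-time approximation algorithms for the antiferromagnetic Ising model on line graphs. Combin. Probab. Comput. 30 (2021)

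\bibitem{Fisher}
Fisher, M.E.: Transformations of Ising models. Phys. Rev. 113 (1959)

\bibitem{FZ}
Fulla, P., \v{Z}ivn\'y, S.: A Galois connection for weighted (relational) clones of infinite size. ACM Trans. Comput. Theory 8 (2016)

\bibitem{Grimmett}
Grimmett, G.: The Random-Cluster Model. Springer (2006)

\bibitem{HN}
H\"aggstr\"om, O., Nelander, K.: On exact simulation of Markov random fields using coupling from the past. Scand. J. Statist. 26 (1999)

\bibitem{LPW}
Levin, D.A., Peres, Y., Wilmer, E.L.: Markov Chains and Mixing Times. American Mathematical Society (2009)

\bibitem{PW}
Propp, J.G., Wilson, D.B.: Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Struct. Algorithms 9 (1996)

\bibitem{SS}
Salas, J., Sokal, A.D.: Absence of phase transition for antiferromagnetic Potts models via the Dobrushin uniqueness theorem. J. Stat. Phys. 86 (1997)

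\bibitem{Sheffield}
Sheffield, S.: Random surfaces. Ast\'erisque 304 (2005)

\bibitem{TZ}
Thapper, J., \v{Z}ivn\'y, S.: The complexity of finite-valued CSPs. J. ACM 63 (2016)

\bibitem{Wolff}
Wolff, U.: Collective Monte Carlo updating for spin systems. Phys. Rev. Lett. 62 (1989)

\end{thebibliography}

\end{document}
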